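# The limits of spectral bounds for bandwidth and separators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how closely the complete Laplacian spectrum of a graph confines its bandwidth and the size of its balanced vertex separators. For infinitely many $n$ we construct two cospectral cubic graphs of order $n$, each with two components, one of bounded bandwidth and the other of bandwidth $\Omega(n)$. We also construct connected cospectral cubic pairs in which one graph has bandwidth $O(\log n)$, bounded treewidth and a balanced separator of bounded size, while all three parameters are $\Omega(n)$ for the other. Hence, in the worst case, no function of the spectrum approximates these parameters better than trivially, except possibly by a logarithmic factor for the bandwidth of connected graphs. The constructions use a weighted expander whose Laplacian splits into explicit tridiagonal blocks.

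**Keywords:** bandwidth, vertex separator, treewidth, Laplacian eigenvalues, cospectral graphs

**Math. Subj. Class. (2020):** 05C50, 05C78, 05C48.

## 1 Introduction

Label the vertices of a graph $G$ bijectively by $1,\dots,n$, and call the difference of the labels on an edge its length. The *bandwidth* $\sigma_\infty(G)$ is the least possible maximum length, and the *1-sum* $\sigma_1(G)$ is the least possible total length. If $(S_1,S_2,S_3)$ partitions $V(G)$, no edge joins $S_1$ to $S_2$, and $|S_1|\le 2|S_2|\le 4|S_1|$, then $S_3$ is a *balanced separator*. We write $\operatorname{sep}(G)$ for the least size of a balanced separator and $\operatorname{tw}(G)$ for the treewidth.

All four parameters have eigenvalue lower bounds, see [4, 9, 12, 13]. Most of them use only the extreme eigenvalues. Helmberg, Mohar, Poljak and Rendl, however, give both a lower and an upper bound on the bandwidth in which every Laplacian eigenvalue takes part [12, Theorem 9 and Proposition 10]. How close together can two such bounds be? For graphs of bounded degree one might hope for a partial answer, since the spectrum does determine the isoperimetric number up to a square root [16]. Examples on which a particular bound is weak do not decide the matter. One needs graphs that share all their eigenvalues.

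Cospectral graphs are known to differ in many parameters. Haemers [10] found regular pairs with vertex connectivities $2k$ and $k+1$. Isoperimetric numbers are treated in [1], zero forcing numbers in [2], and several NP-hard properties in [7]. Cubic examples are scarce, see [11]. We know of no earlier cospectral regular pairs whose bandwidths or treewidths differ by an unbounded factor.

We show that the gap can have the largest conceivable order, already for cubic graphs. Table 1 summarizes our cospectral pairs $G,G'$, which exist for infinitely many orders $n$.

| graph | components | $\sigma_\infty$ | $\sigma_1$ | sep, tw |
|---|---|---|---|---|
| $G$ in Theorem 8 | 2 | $O(1)$ | $O(n)$ | $O(1)$ |
| $G$ in Theorem 9 | 1 | $O(\log n)$ | $O(n\log n)$ | $O(1)$ |
| $G'$ in either theorem | as for $G$ | $\Omega(n)$ | $\Omega(n^2)$ | $\Omega(n)$ |

Table 1: Parameters of the cospectral cubic pairs

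Section 2 reduces the problem to weighted graphs and gives a way of moving eigenvalues from one graph to another. In Section 3 we construct an expander whose eigenvalues are those of a union of weighted paths. Section 4 contains the pairs with two components and Section 5 the connected ones. In Section 6 we draw the consequences for eigenvalue bounds.

## 2 Networks and cubic graphs

We begin with some standard facts.

**Lemma 1** *Let $G$ be a graph of order $n$.*

*(i) If $\pi:V(G)\to V(U)$ is at most $k$-to-one and maps adjacent vertices to equal or adjacent vertices of a graph $U$, then $\sigma_\infty(G)<k(\sigma_\infty(U)+1)$ and $\operatorname{tw}(G)<k(\operatorname{tw}(U)+1)$.*

*(ii) $\operatorname{sep}(G)\le 3(\operatorname{tw}(G)+1)$ and $\operatorname{tw}(G)\le\sigma_\infty(G)$.*

*(iii) $\lfloor n/5\rfloor\min\{\operatorname{sep}(G),n/10\}\le\sigma_1(G)\le|E(G)|\,\sigma_\infty(G)$.*

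**Proof.** For (i), pull back a labeling or a tree decomposition of $U$.

For (ii), some set $S$ of at most $\operatorname{tw}(G)+1$ vertices leaves only components of order at most $n/2$ [18]. Group these into sets with $|S_1|\le|S_2|\le 2n/3$. Then $|S_2|-2|S_1|\le2|S|$, and we move the excess, if any, into $S$. The sets of $\sigma_\infty(G)+1$ consecutive vertices in an optimal labeling form a tree decomposition.

For (iii), the total length of a labeling is $\sum_k e_k$, where $e_k$ counts the edges leaving the first $k$ vertices. If $2n/5\le k\le3n/5$ and $e_k\le n/10$, the lower ends of these edges form a balanced separator. The upper bound is clear. □

A *network* $N$ is a graph with positive vertex *masses* $\mu(x)$, positive edge *weights* $c(x,y)$, and nonnegative *groundings* $\kappa(x)$. Its Laplacian is defined by

$$(L(N)f)(x)=\frac1{\mu(x)}\Big(\kappa(x)f(x)+\sum_{y\sim x}c(x,y)\big(f(x)-f(y)\big)\Big),$$

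and $\varphi(N):=\det(zI-L(N))$. A real matrix $\Lambda$ is the Laplacian of a network with masses $\mu$ exactly when $\operatorname{diag}(\mu)\Lambda$ is symmetric, the off-diagonal entries are nonpositive, and the row sums are nonnegative. *Scaling* $\mu$, $c$ and $\kappa$ by a common factor does not change $L(N)$.

We call $N$ *free* if $\kappa=0$, and *grounded* if every component has a vertex with $\kappa>0$. For $Z\subseteq V(N)$, let $N[Z]$ be the induced network on $Z$, with the weights of the edges leaving $Z$ added to the groundings. Its Laplacian is a principal submatrix of $L(N)$.

Our networks will depend on a parameter $m$. Such a family is *tame* if its degrees are bounded and all its masses, weights and groundings lie in one finite set of rationals. Constants never depend on $m$.

**Proposition 2** *Let $N,N'$ be tame families of free networks with $\varphi(N)=\varphi(N')$ and equal total mass. Then there are cospectral simple cubic graphs $G,G'$, a constant $\gamma>0$, and a map $V(G)\to V(N)$ such that*

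*(a) the fibre over $x$ has $\gamma\mu(x)$ vertices and induces a connected subgraph;*

*(b) two distinct fibres are joined by an edge if and only if the corresponding vertices are adjacent in $N$.*

*There is a map $V(G')\to V(N')$ with the same properties.*

The proof needs a way of lowering degrees. The next lemma extends the truncation of cubic graphs [11, 19]. A loop counts twice in the degree and does not affect the Laplacian.

**Lemma 3** *Let $q=3^{2^k}$ with $k\ge1$. There is a connected graph $\Gamma_q$ with $q$ distinguished vertices, called terminals, that has the following property. Given a multigraph $M$ of maximum degree at most $q$, replace each vertex by a copy of $\Gamma_q$ and each edge by an edge between terminals of the corresponding copies, using no terminal twice. The resulting graph $\hat M$ is simple and has maximum degree at most $\sqrt q$. Its Laplacian spectrum depends only on $q$, the number of edges of $M$, and the Laplacian spectrum of $M$. If $q=9$ and $M$ is 9-regular, then $\hat M$ is cubic.*

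**Proof.** Choose subgroups $\mathbb F_q^*=U_0>U_1>\dots>U_r=\{1\}$ with prime indices. The vertices of $\Gamma_q$ are the pairs $(x,C)$, where $x\in\mathbb F_q$ and $C$ is a coset of some $U_i$. Join $(x,C)$ to $(x,C')$ if $C'\subset C$ are cosets of consecutive subgroups, and join $(x,\{v\})$ to $(x\pm v,\{v\})$. The terminals are the vertices $(x,U_0)$.

This graph is connected and its terminals are pairwise nonadjacent, so $\hat M$ is simple. All factors in $q-1=(3-1)(3+1)(3^2+1)\cdots(\sqrt q+1)$ are even, so every prime divisor of $q-1$ is at most $(\sqrt q+1)/2$. The degrees in $\hat M$ are therefore at most $(\sqrt q+3)/2\le\sqrt q$. In $\Gamma_9$ the terminals have degree 2 and all other vertices have degree 3.

The maps $(x,C)\mapsto(sx+t,sC)$ with $s\neq0$ are automorphisms, and they act 2-transitively on the terminals. Hence the terminal block of $(zI-L(\Gamma_q))^{-1}$ has the form $\alpha(z)I+\beta(z)uu^t$, where $u$ is the all-ones vector.

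Write $L(\hat M)=I\otimes L(\Gamma_q)+WW^t$, where $W$ is an oriented incidence matrix of the edges that come from $M$. These edges form a matching, so $W^tW=2I$. Summing the rows of $W$ over each copy of $\Gamma_q$ gives a matrix $B$ with $BB^t=L(M)$. By the matrix determinant lemma,

$$\varphi(\hat M)=\varphi(\Gamma_q)^{|V(M)|}\det\big((1-2\alpha)I-\beta B^tB\big).$$

The matrix $B^tB$ has order $|E(M)|$ and the same nonzero eigenvalues as $L(M)$. □

**Proof of Proposition 2.** Scale both networks by one constant so that the masses are integers. Choose a positive integer $D$ such that all the numbers $a_{xy}:=Dc(x,y)/(\mu(x)\mu(y))$ are integers divisible by every mass. Choose an integer $\Delta$, divisible by every mass, such that $\Delta_x:=\Delta-\sum_{y\sim x}a_{xy}\mu(y)$ is always positive. By tameness, the same $D$ and $\Delta$ work for both families.

Replace each vertex $x$ by a fibre of $\mu(x)$ vertices. Join each vertex over $x$ to each vertex over a neighbour $y$ by $a_{xy}$ edges, and join any two vertices over $x$ by $\Delta_x/\mu(x)$ edges. On functions that are constant on fibres, the new Laplacian acts as $D\,L(N)$. On functions with sum zero on every fibre, it acts as $\Delta I$. Since the total masses agree, we obtain Laplacian cospectral loopless multigraphs of maximum degree at most $\Delta$. They have equally many edges, because their Laplacians have equal traces.

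Take $q=3^{2^k}\ge\Delta$ with $k\ge1$, and apply Lemma 3 successively with $q,\sqrt q,\dots,9$. This gives Laplacian cospectral graphs of maximum degree at most 3. Double every edge, add loops until all degrees are 8, and take the Cartesian product with $K_2$. The resulting 9-regular multigraphs are Laplacian cospectral, and a last application of Lemma 3 makes them simple and cubic.

Each of these boundedly many steps replaces every vertex by a connected graph of fixed order. Properties (a) and (b) follow. □

For $Z\subseteq V(N)$, define the *split* network $N^Z$ as follows. Replace each $x\in Z$ by two vertices $x',x''$, each with half its mass and grounding. Replace an edge $xy$ inside $Z$ by $x'y'$ and $x''y''$, and an edge $xy$ with $x\in Z$, $y\notin Z$ by $x'y$ and $x''y$. The new edges have half the old weight. Splitting preserves tameness and total mass, and it preserves connectedness if $Z\ne V(N)$. The next identity is the familiar one for twin subgraphs, cf. [3].

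**Lemma 4** $\varphi(N^Z)=\varphi(N)\,\varphi(N[Z])$.

**Proof.** On functions with $f(x')=f(x'')$ for all $x\in Z$, the Laplacian acts as $L(N)$. On functions with $f(x')=-f(x'')$ that vanish at the unsplit vertices, it acts as $L(N[Z])$. □

We can thus add eigenvalues to a network while hardly changing its shape. The following network can receive either of two prescribed lists.

**Lemma 5** *Let $K_1,K_2$ be tame families of grounded forests with $t\ge1$ vertices in total and bandwidth at most $b$, where $b\ge1$. There is a tame family of free networks $H$ containing disjoint sets $Z_1,Z_2$ and a vertex $o\notin Z_1\cup Z_2$ such that $H[Z_i]=K_i$. The graph of $H$ is a tree with at most $3t$ vertices and bandwidth at most $3b$. The vertices outside $Z_1\cup Z_2$ have mass 1.*

**Proof.** List the vertices of the disjoint union $K_1\cup K_2$ as $v_1,\dots,v_t$, in an order of bandwidth at most $b$. Whenever $\kappa(v_i)>0$, replace this grounding by an edge of weight $\kappa(v_i)$ to a new vertex $y_i$. Add a path $w_1\dots w_t$ with unit weights. For each component of $K_1\cup K_2$, choose one of its vertices $v_i$ for which $y_i$ exists, and add the edge $y_iw_i$ with weight 1. Put $o=w_1$, and use the order $v_1,y_1,w_1,v_2,y_2,w_2,\dots$ □

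## 3 An expander with tridiagonal blocks

From now on let $m\ge2$ and $\nu:=5^m$. For $\varepsilon\in\{0,1\}$, $\alpha\in\mathbb F_5^*$ and $t\in\mathbb F_5$, define a permutation $g_{\varepsilon,\alpha,t}$ of $\mathbb F_5^m$ by

$$g_{\varepsilon,\alpha,t}(x)_i=\begin{cases}x_i+\alpha x_{i-1}&\text{if } i\equiv\varepsilon\pmod 2,\\ x_i&\text{otherwise,}\end{cases}\qquad\text{where } x_0:=t.$$

Its inverse is $g_{\varepsilon,-\alpha,t}$. Let $(Af)(x):=\frac15\sum_{\varepsilon,\alpha,t}f(g_{\varepsilon,\alpha,t}(x))$. The matrix $A$ is symmetric and has row sums 8. Let $\mathcal E$ be the free network with unit masses and Laplacian $8I-A$. It is tame.

This is a finite field relative of the expanders of Margulis [15] and Gabber and Galil [8], and like them it is analysed by the Fourier transform. Averaging over $t$ cuts the transformed graph into small pieces, as happens for de Bruijn graphs and lamplighter walks [6, 14].

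Put $\omega=e^{2\pi i/5}$ and $\chi_\xi(x)=\omega^{\xi\cdot x}$. For $\xi\ne0$, let $h(\xi)$ and $p(\xi)$ be the positions of the first and the last nonzero coordinate of $\xi$. Let $\mathcal V_p$ be the span of the $\chi_\xi$ with $p(\xi)=p$.

**Theorem 6** *Each $\mathcal V_p$ is invariant under $L(\mathcal E)$. In a suitable basis of $\mathcal V_p$, the Laplacian is a direct sum of tridiagonal matrices of order at most $m$, with off-diagonal entries $-2$ and diagonal $(4,5,\dots,5)$ or $(9,5,\dots,5)$. In particular, these blocks have row sums at least 1, and $\lambda_2(\mathcal E)\ge1$.*

**Proof.** Put $\xi_{m+1}:=0$. Let $(R_\varepsilon\xi)_i=\xi_{i+1}$ if $i+1\equiv\varepsilon\pmod2$, and $(R_\varepsilon\xi)_i=0$ otherwise. Averaging over $t$ gives

$$A\chi_\xi=\sum_{\alpha\ne0}\chi_{\xi+\alpha R_0\xi}+\mathbf 1_{\{\xi_1=0\}}\sum_{\alpha\ne0}\chi_{\xi+\alpha R_1\xi}.\tag{1}$$

All vectors on the right have the same last nonzero position as $\xi$, so $\mathcal V_p$ is invariant. Since $R_\varepsilon^2=0$, the *lines* $\xi+\mathbb F_5R_\varepsilon\xi$ partition $\mathbb F_5^m$, for fixed $\varepsilon$, into sets of size 1 or 5.

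Fix $\xi\ne0$ of *height* $h=h(\xi)$. Consider first the sum in (1) with $\varepsilon\equiv h$. It is absent if $h=1$. Otherwise it runs over four distinct vectors of height $h-1$, which we call the *children* of $\xi$.

The sum with $\varepsilon\not\equiv h$ is always present. Here $R_\varepsilon\xi$ vanishes before position $h$ and has the entry $\xi_{h+1}$ in that position. There are two cases.

- If $\xi_{h+1}\ne0$, the line through $\xi$ consists of one vector of height $h+1$ and its four children. The sum runs over the parent of $\xi$ and its three siblings.
- If $\xi_{h+1}=0$, then $\xi$ has no parent, and we call it a *root*. Its line consists of roots of height $h$. The sum equals $4\chi_\xi$ if the line is a single point, and otherwise runs over the four other roots on the line.

Thus the nonzero vectors form complete 4-ary trees whose leaves have height 1. For $\eta$ of height $l$ and $0\le i<l$, let $\eta^{(i)}$ be $2^{-i}$ times the sum of the characters of the descendants of $\eta$ in generation $i$.

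Let $\Phi$ be either a set of four siblings or a line of roots, of height $l$. Let $w$ be a nonzero function on $\Phi$ that has sum zero or, for a line of roots, is constant. Put $v_i=\sum_{\eta\in\Phi}w(\eta)\eta^{(i)}$ and $v_l=0$. The description of (1) gives

$$Av_0=\theta v_0+2v_1,\qquad Av_i=2v_{i-1}+3v_i+2v_{i+1}\quad(0<i<l),$$

where $\theta=-1$ if $w$ has sum zero and $\theta=4$ if $w$ is constant.

For each $\Phi$, let $w$ run through a basis of the functions of sum zero, together with the constant function 1 if $\Phi$ is a line of roots. Induction down the generations shows that the resulting vectors $v_i$ form a basis of each $\mathcal V_p$. In this basis $8I-A$ has the stated blocks. The bound on $\lambda_2$ follows from Gershgorin's theorem. □

**Corollary 7** *In Proposition 2, suppose that the graph of $N'$ contains that of $\mathcal E$, and that the vertices of $\mathcal E$ have equal masses in $N'$, making up at least $5/6$ of the total mass. Then $G'$ has order $n=\Theta(\nu)$. Moreover $\operatorname{sep}(G')$, $\operatorname{tw}(G')$ and $\sigma_\infty(G')$ are $\Omega(n)$, and $\sigma_1(G')=\Omega(n^2)$.*

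**Proof.** The order is $\Theta(\nu)$ by tameness and property (a). Let $S_3$ be a balanced separator of $G'$ with sides $S_1,S_2$, so that $|S_1|,|S_2|\le2n/3$. Let $U_3$ be the set of vertices of $\mathcal E$ whose fibres meet $S_3$. Every other fibre is connected and so lies in $S_1$ or in $S_2$. This divides the rest of $\mathcal E$ into sets $U_1,U_2$ with no edge between them.

A fibre over $\mathcal E$ has at least $5n/(6\nu)$ vertices, so $|U_1|,|U_2|\le4\nu/5$. If $|U_3|\le\nu/10$, we may therefore assume $\nu/10\le|U_1|\le\nu/2$. In $\mathcal E$, the edges leaving $U_1$ have total weight at least

$$\lambda_2(\mathcal E)\,|U_1|(\nu-|U_1|)/\nu\ \ge\ \nu/20 .$$

They all end in $U_3$, so their total weight is at most $8|U_3|$. In every case $|S_3|\ge|U_3|\ge\nu/160$. The other claims follow from Lemma 1. □

## 4 Bounded against linear bandwidth

**Theorem 8** *For infinitely many $n$ there are cospectral cubic graphs $G,G'$ of order $n$, each with two components, such that*

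$$\sigma_\infty(G)=O(1),\qquad \sigma_\infty(G')=\Omega(n).$$

*Moreover $\operatorname{sep}(G)$ and $\operatorname{tw}(G)$ are $O(1)$ and $\sigma_1(G)=O(n)$, whereas $\operatorname{sep}(G')$ and $\operatorname{tw}(G')$ are $\Omega(n)$ and $\sigma_1(G')=\Omega(n^2)$.*

**Proof.** Each block in Theorem 6 is the Laplacian of a grounded path with unit masses. The union $K_1$ of these paths is tame, and $\varphi(\mathcal E)=z\,\varphi(K_1)$.

Let $P$ be the free path on $\nu$ vertices with unit masses and weights, and let $B$ be its incidence matrix with all edges oriented in the same direction. Then $L(P)=BB^t$. The matrix $B^tB$ is the Laplacian of a path $K_2$ on $\nu-1$ vertices with unit masses and weights and with grounding 1 at both ends. Hence $\varphi(P)=z\,\varphi(K_2)$.

Apply Lemma 5 to $K_1,K_2$ with $b=1$. Scale the resulting tree $H$ by $1/30$, so that its mass is at most $\nu/5$. Form the disjoint unions

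$$N=P\cup H^{Z_1},\qquad N'=\mathcal E\cup H^{Z_2}.$$

They have equal mass, and by Lemma 4

$$\varphi(N)=z\,\varphi(H)\,\varphi(K_1)\,\varphi(K_2)=\varphi(N').$$

Proposition 2 gives cospectral cubic graphs $G,G'$ with two components each. The graph $G$ maps with bounded fibres onto $P\cup H$, which has bandwidth at most 3. Lemma 1 gives the upper bounds, and Corollary 7 gives the lower bounds. □

## 5 Connected graphs and vertex separators

The preceding proof uses a separate component to receive the exchanged eigenvalues. For connected graphs the lowest eigenvalues reflect how the mass is distributed, and more care is needed.

**Theorem 9** *For infinitely many $n$ there are connected cospectral cubic graphs $G,G'$ of order $n$ such that*

$$\operatorname{sep}(G)=O(1),\quad \operatorname{tw}(G)=O(1),\quad \sigma_\infty(G)=O(\log n),\quad\sigma_1(G)=O(n\log n),$$

*whereas $\operatorname{sep}(G')$, $\operatorname{tw}(G')$ and $\sigma_\infty(G')$ are $\Omega(n)$ and $\sigma_1(G')=\Omega(n^2)$.*

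We shall build two networks with the same weighted path $Q$ as a quotient. One is a tree of small bandwidth and the other contains $\mathcal E$. Their remaining eigenvalues will then be exchanged.

### 5.1 Layered networks

Let $a=\lceil\log_5m\rceil$, so that $1\le a<m$. Put $\ell_j=m+\lceil5^j/m\rceil$ for $a\le j<m$, and $\ell_j=1$ for $0\le j<a$ and for $j=m$. Then

$$5^j\le m\ell_j\quad(j<m),\qquad \sum_{j=0}^m\ell_j5^{-j}\le\frac54+\frac54+1<4.\tag{2}$$

Let $m=r_0\ge r_1\ge\dots\ge r_d=0$ be the sequence that takes the value $m-j$ exactly $\ell_j$ times. We have $r_s\ge m-s$ for all $s$, with equality for $s\le a$. Also $r_s=m-a$ for $a\le s\le a+m$.

Let $Q$ be the free path on $0,\dots,d$ in which vertex $0$ has mass $20\nu$, vertex $s\ge1$ has mass $5^{r_s}$, and the edge $\{s,s+1\}$ has weight $5^{r_s}$.

Write $[r]=\{1,\dots,r\}$. Given sets $I_s\subseteq[r_s]$ with $I_0=[m]$, define a free network $Q(I)$ as follows. Its *level* $s$ consists of the vertices $(s,x)$ with $x\in\mathbb F_5^{I_s}$. Join $(s,x)$ to $(s+1,y)$ if $x$ and $y$ agree on $I_s\cap I_{s+1}$. Spread the mass of the vertex $s$ of $Q$ evenly over level $s$. Spread the weight of $\{s,s+1\}$ evenly over the edges between these two levels, so that each has weight $5^{r_s-|I_s\cup I_{s+1}|}$.

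Level $d$ is a single vertex, the *top*. The network is connected, and by (2) it has at most $4\nu$ vertices. Its mass equals that of $Q$ and is at most $23\nu$.

For $\xi\in\mathbb F_5^m$ with support in $I_s$, let $e_{s,\xi}$ equal $\omega^{\xi\cdot x}$ at $(s,x)$ and vanish on the other levels. These functions form a basis, and

$$L(Q(I))\,e_{s,\xi}=\sum_{t:\ \operatorname{supp}\xi\subseteq I_t}L(Q)_{ts}\,e_{t,\xi}.\tag{3}$$

Indeed, let $t=s\pm1$. The edges from $(t,y)$ to level $s$ have equal weights, whose sum divided by the mass of $(t,y)$ is $-L(Q)_{ts}$. The average of $\omega^{\xi\cdot x}$ over their ends is $\omega^{\xi\cdot y}$ if $\operatorname{supp}\xi\subseteq I_t$, and zero otherwise.

If $N$ is $Q$ or a layered network, and $H$ is a free network with a distinguished vertex $o$, let $N\vee H$ be their union with an edge of weight 1 from the top of $N$ to $o$.

### 5.2 The tree

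Let $X=Q(I)$ with $I_s=[r_s]$. This is a tame tree with unit weights. Its masses are 20 on level 0 and 1 elsewhere.

**Lemma 10** $\sigma_\infty(X)\le370m$.

**Proof.** Read $x\in\mathbb F_5^{m-j}$ as an integer $k$ in base 5, with $x_1$ as its leading digit. The vertices $(s,x)$ with $r_s=m-j$ form a path $P_{j,k}$ with $\ell_j$ vertices. For $j<m$, its last vertex is adjacent to the first vertex of $P_{j+1,k'}$, where $k'=\lfloor k/5\rfloor$.

Place the first vertex of $P_{j,k}$ at the real number $5^j(k+\frac13)$. Place its other vertices at equal steps on the way to the first vertex of $P_{j+1,k'}$. The distance to be covered is $5^j|\frac43-(k-5k')|$, which lies between $5^j/3$ and $3\cdot5^j$. By (2), the step length lies between $5^j/(3\ell_j)$ and $3m$. The path stays inside the interval $(5^{j+1}k',\,5^{j+1}(k'+1))$, which it shares with four other paths of the same index $j$.

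Consider a closed window of length $3m$. For $j<a$ it meets at most $3m5^{-j-1}+2$ of these intervals, and so contains at most $3m5^{-j}+10$ vertices of paths of index $j$. For $a\le j<m$ it meets at most two of the intervals, and so contains at most $10(9m\ell_j5^{-j}+1)$ such vertices. Summing with (2) and counting the top, we find at most $370m+1$ vertices in the window. Label the vertices from left to right. □

**Lemma 11** *There is a tame grounded forest $K_X$, with at most $4\nu$ vertices and bandwidth at most $370m$, such that $\varphi(X\vee H)=\varphi(Q\vee H)\,\varphi(K_X)$ for every free network $H$.*

**Proof.** On the span of the $e_{s,0}$ and the functions supported on $H$, the Laplacian acts as $L(Q\vee H)$. For $\xi\ne0$, the functions $e_{s,\xi}$ vanish at the top, and by (3) their span is invariant. Hence

$$\varphi(X\vee H)=\varphi(Q\vee H)\prod_{\xi\ne0}\varphi\big(Q[\{s:r_s\ge p(\xi)\}]\big).\tag{4}$$

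Let $K_X=X[\{(s,x):x\ne0\}]$. Its components are indexed by the position $i$ and the value $\beta$ of the first nonzero coordinate of $x$. For $\xi\neq0$, restrict $e_{s,\xi}$ to the component with $i=h(\xi)$ and $\beta=\xi_i$. Up to constant factors, the restrictions on a given level of this component are the characters in the coordinates after $i$. So the restrictions form a basis for the functions on $K_X$, and the averaging argument for (3) applies to them unchanged. Thus $\varphi(K_X)$ is the product over $\xi$ in (4). The bandwidth bound follows from Lemma 10. □

### 5.3 The network containing the expander

For $s\ge1$, let $i_s\in[m]$ be given by $i_s\equiv1-s\pmod m$. Put $I'_0=[m]$ and $I'_s=[r_s]\setminus\{i_s\}$. Let $Y$ be $Q(I')$ with the weighted edges of $\mathcal E$ added on level 0.

Since $|I'_s|\ge r_s-1$, the masses of $Y$ lie in $\{1,5,20\}$, the weights between levels lie in $\{1,5\}$, and the degrees are bounded. So $Y$ is tame.

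**Lemma 12** *There is a tame grounded forest $K_Y$, with at most $4\nu$ vertices and bandwidth at most $m$, such that $\varphi(Y\vee H)=\varphi(Q\vee H)\,\varphi(K_Y)$ for every free network $H$.*

**Proof.** The Laplacian of $Y$ is that of $Q(I')$ plus $\frac1{20}L(\mathcal E)$ on level 0. As before, the $e_{s,0}$ and the functions on $H$ give the factor $\varphi(Q\vee H)$. It remains to describe the action on the $e_{s,\xi}$ with $\xi\ne0$, of which there are fewer than $4\nu$.

Fix $\xi\ne0$ and let $p=p(\xi)$. Divide the set $\{s:\operatorname{supp}\xi\subseteq I'_s\}$ into maximal intervals, called *runs*. This set omits $d$ and every $s\ge1$ with $s\equiv1-p\pmod m$. For $1\le s\le m-p$ we have $r_s\ge p$ and $i_s>p$. So the first run is $\{0,\dots,m-p\}$, and every later run has fewer than $m$ elements.

*Later runs.* By (3), a later run $Z$ contributes the grounded path $Q[Z]$. Each $s\in Z$ satisfies $r_s\ge p>m-s$, and hence $s>a$. The data of $Q[Z]$ therefore involve $5^{r_s}$ for at most $m$ consecutive indices in $\{a,\dots,d-1\}$. In this range each value of $r_s$ occurs more than $m$ times, so at most two consecutive values are involved. After scaling, the masses and weights lie in $\{1,5\}$, and each grounding is a sum of at most two such numbers. These paths form a tame family.

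*First runs.* Take together all $\xi$ with $p(\xi)=p$, and make the change of basis of Theorem 6 on each of the levels $0,\dots,m-p$. Each tridiagonal block $J$ then gives a block

$$\Lambda=L(Q[\{0,\dots,m-p\}])\otimes I+\tfrac1{20}\operatorname{diag}(1,0,\dots,0)\otimes J .$$

The graph of $\Lambda$ is a comb, with its spine on level 0 and at most $m$ teeth. Labeling it level by level shows that its bandwidth is at most $m$.

The masses inherited from $Q$ vary by unbounded factors along a tooth, so we pass to a similar matrix. The entries of $\Lambda$ in a row on level $s$ are as follows, where the last entry is absent if $s=m-p$.

| level of the row | towards $s-1$ | within level $s$ | towards $s+1$ |
|---|---|---|---|
| $s=0$ | none | a row of $(I+J)/20$ | $-1/20$ |
| $1\le s\le a$ | $-5$ | diagonal entry $6$ | $-1$ |
| $s>a$ | $-1$ | diagonal entry $2$ | $-1$ |

For $0\le s<a$, put $\theta_s=2$ if $s$ is even and $\theta_s=5/2$ if $s$ is odd. Multiply the entries from level $s$ to level $s+1$ by $\theta_s$, and divide those from level $s+1$ to level $s$ by $\theta_s$. This is conjugation by a diagonal matrix that is constant on levels.

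Since $J$ has row sums at least 1, the new row sums on level 0 are nonnegative, and they are positive if $p=m$. On levels $1,\dots,a$ they are at least $6-\frac52-\frac52=1$. The other rows are unchanged.

Assign mass 20 to level 0. For $s\ge1$, assign mass $4/5$ or $1$ to level $s$, according as $\min\{s,a\}$ is odd or even. Multiplying the rows by these masses makes the new matrix symmetric. It is therefore the Laplacian of a grounded comb, and its entries come from a fixed finite set of rationals.

Let $K_Y$ be the disjoint union of all these paths and combs. □

**Proof of Theorem 9.** Apply Lemma 5 with $K_1=K_Y$, $K_2=K_X$ and $b=370m$. The resulting tree $H$ has at most $24\nu$ vertices, each of mass at most 20. Scale it by $1/480$, so that its mass is at most $\nu$. Put

$$N=(X\vee H)^{Z_1},\qquad N'=(Y\vee H)^{Z_2}.$$

These networks are tame, free and connected, and they have equal mass. By Lemmas 4, 11 and 12,

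$$\varphi(N)=\varphi(Q\vee H)\,\varphi(K_X)\,\varphi(K_Y)=\varphi(N').$$

Proposition 2 gives connected cospectral cubic graphs $G,G'$. Level 0 of $Y$ carries mass $20\nu$ out of at most $24\nu$. Corollary 7 therefore gives $n=\Theta(5^m)$ and all the lower bounds.

The graph $G$ maps with bounded fibres onto the tree $X\vee H$. Both $X$ and $H$ have bandwidth $O(m)$. Shift optimal labelings of them so that the top and $o$ receive the same label, and interleave the two. This shows that $\sigma_\infty(X\vee H)=O(m)=O(\log n)$. The upper bounds now follow from Lemma 1. □

## 6 Consequences for eigenvalue bounds

Say that the spectrum *approximates* a parameter $\tau$ within a factor $\rho(n)$ on a class of graphs if some function $f$ of the Laplacian spectrum satisfies

$$f(G)\le\tau(G)\le\rho(n)f(G)$$

for all graphs $G$ of order $n$ in the class. The function $f$ need not be efficiently computable. Since it takes the same value on cospectral graphs, Theorems 8 and 9 give the following.

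**Corollary 13** *There is a constant $c>0$ such that any such factor satisfies, for infinitely many $n$,*

*(a) $\rho(n)\ge cn$ for $\sigma_\infty$ and $\sigma_1$ on cubic graphs;*

*(b) $\rho(n)\ge cn$ for $\operatorname{sep}$ and $\operatorname{tw}$ on connected cubic graphs;*

*(c) $\rho(n)\ge cn/\log n$ for $\sigma_\infty$ and $\sigma_1$ on connected cubic graphs.*

Parts (a) and (b) are best possible up to the constant. On these classes the trivial lower bounds $\sigma_\infty,\operatorname{sep},\operatorname{tw}\ge1$ and $\sigma_1\ge3n/2$ are already within a factor $n$. For regular graphs the Laplacian spectrum is equivalent to the adjacency, signless Laplacian and normalized Laplacian spectra, so the corollary holds for these as well.

The corollary covers the bounds of [12] on bandwidth, balanced separators and the 1-sum, applied with unit edge weights, and every refinement of them that uses only the same eigenvalues. It does not cover bounds that use more of the graph, such as [12, Theorem 9] with edge weights adapted to the graph, or the semidefinite bounds of [5, 17].

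We have made no attempt to optimize the constants, which are very large. We also do not know whether the logarithm in part (c) can be removed, that is, whether connected cubic graphs of bounded bandwidth can have cospectral mates of linear bandwidth.
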